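\documentclass[pre,onecolumn,amsmath,amssymb]{revtex4}

\newcommand{\avg}[1]{\langle{#1}\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\prf}{\smallskip\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Distinguishable Ising models on a random ray concentrate at the spin glass transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mastromatteo and Marsili proposed that inferred models look critical because the measure which counts distinguishable models, the Fisher volume, accumulates at critical points. We study how strong this accumulation can be. With a fixed number of extensive observables and non-degenerate fluctuations, a small neighborhood of a critical point holds only a small share of the volume. The full pairwise Ising model on $N$ spins gives an example of the opposite extreme. Choose a direction in the space of couplings uniformly at random, and condition the Fisher volume on the ray in that direction. We prove that, with probability tending to one, all but a fraction $e^{-cN^2}$ of it lies in any prescribed neighborhood of the Sherrington--Kirkpatrick critical temperature. No cutoff on the couplings is imposed. The proof computes the determinant of the Fisher information to leading exponential order in the paramagnetic phase, and bounds it in the spin glass phase, where replica symmetry breaking yields a strict loss of volume.
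\end{abstract}

\maketitle

Recordings of many interacting units, such as the neurons of a retina or the stocks of a market, are often summarized by the maximum entropy model that matches their pairwise correlations \cite{Schneidman}. To learn what kind of model has been obtained, one multiplies all its couplings by a fictitious inverse temperature and follows the model along the resulting ray. Very often one finds the signs of a phase transition close to the original couplings \cite{Mora}.

Mastromatteo and Marsili \cite{MM} suggested a geometric explanation. The number of models that a large sample can tell apart in a region of parameter space is proportional to its Fisher volume \cite{Bala}. The Fisher information is a susceptibility, and susceptibilities diverge at critical points. Distinguishable models should therefore gather there. Their evidence is a calculation for the two-parameter mean-field ferromagnet, developed further in \cite{Thesis}. Later work studied the total Fisher volume of spin models \cite{Beretta}, and other sources of apparent criticality such as latent variables \cite{Schwab}.

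The strongest form of this idea would say that, along a ray, the volume {\em selects} the critical temperature: a model drawn from it is critical with probability tending to one. A diverging density does not imply this. Indeed we shall see that it is impossible in non-degenerate families with a fixed number of extensive observables.

Here we prove that it does happen in the full pairwise Ising model, which is the model fitted to data in \cite{MM}, on all but a vanishing fraction of the rays. A uniformly random ray consists of Sherrington--Kirkpatrick (SK) models \cite{SK}, and the Fisher volume conditioned on the ray converges to a point mass at their transition. The statement is conditional: the direction is drawn uniformly, and the volume then chooses the temperature.

The proof requires control of the four-point function of the SK model at all temperatures at once. The closest earlier results that we know identify the two-point function in the paramagnetic phase \cite{EG,BSXY}. They are our starting point in that phase. The main work is in the spin glass phase, where we separate the spin configuration into a part of low rank and a remainder, and prove an identity for the energy of the remainder. No decomposition into pure states is assumed.

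We first define the measure and state the result. We then prove the estimates on the Fisher information from which it follows, and close with a discussion of the mechanism.

\section{Volume of distinguishable models}

Consider a family $p(s|g)\propto\exp\sum_{\mu=1}^M g^\mu\phi^\mu(s)$ on $s\in\{-1,1\}^N$, with $1,\phi^1,\dots,\phi^M$ linearly independent. Brackets denote averages under $p$. The Fisher information $\chi(g)$ is the covariance matrix of the $\phi^\mu$, and the measure of distinguishable models is
\[
d\tau=\sqrt{\det\chi(g)}\,dg .
\]
The map $g\mapsto\avg{\phi}_g$ is the gradient of a strictly convex function. It is therefore injective, and its Jacobian is $\det\chi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\tau(\mathcal A)^2\le\vol(\mathcal A)\,\vol\{\avg{\phi}_g:g\in\mathcal A\}.
\end{equation}

\subsection{The case of few parameters}

The elementary bound (\ref{CS}) limits what a diverging susceptibility can do. Let $M$ be fixed and $|\phi^\mu|\le N$. Suppose that the eigenvalues of $\chi/N$ are bounded away from zero on some fixed open set. The total volume is then at least a constant times $N^{M/2}$, while $\tau(\mathcal A)\le(2N)^{M/2}\vol(\mathcal A)^{1/2}$. So a ball of radius $\epsilon$ around any point, critical or not, holds a share $O(\epsilon^{M/2})$ of the volume, uniformly in $N$.

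The mean-field ferromagnet is degenerate in this sense, but its singularity can be integrated directly. Off the line $h=0$, the leading-order density of \cite{MM} is proportional to $\Gamma^{3/2}$, where $m(J,h)$ is the magnetization and $\Gamma=\partial m/\partial h=[(1-m^2)^{-1}-J]^{-1}$. Although this is not integrable along the lines examined in \cite{MM}, it is integrable in the plane:
\[
\iint_{|J-1|<\epsilon}\Gamma^{3/2}\,dh\,dJ=\iint_{|J-1|<\epsilon}\Gamma^{1/2}\,dm\,dJ\le4\sqrt{2\epsilon}.
\]

\subsection{The case of all pairwise couplings}

From now on
\[
p(s|J)\propto\exp\sum_{i<j}J_{ij}s_is_j,\qquad M=\binom N2 .
\]
This covers models with fields. In the variables $s_is_N$, it is exactly the family on $N-1$ spins with all fields and all couplings.

Let $G$ be a random symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $1/N$ off the diagonal and $2/N$ on it. The diagonal is only a convenience and does not affect $p$. The off-diagonal part $G_0$ points in a uniformly random direction of $\mathbb R^M$. Since $\chi(0)=I$, this direction is isotropic for the Fisher metric at infinite temperature. The model $J=\beta G_0$ is the SK model, whose transition is at $\beta=1$.

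In polar coordinates, the conditional density of $\tau$ on this ray is proportional to
\[
\rho(\beta)=\beta^{M-1}\sqrt{\det\chi(\beta G_0)},\qquad 0<\beta<\infty .
\]
Thus $\rho(\beta)\,d\beta$ counts the distinguishable models in a slice of a thin cone around the ray.

\head{Theorem} {\em For every $\epsilon>0$ there is $c>0$ such that, with probability tending to one as $N\to\infty$,
\[
\int_{|\beta-1|>\epsilon}\rho(\beta)\,d\beta\le e^{-cN^2}\int_0^\infty\rho(\beta)\,d\beta .
\]
Moreover $M^{-1}\log\int_0^\infty\rho\to-1/2$ in probability.}
\medskip

Write $\rho(\beta)=\beta^{-1}e^{M\Sigma(\beta)}$, that is,
\[
\Sigma(\beta)=\log\beta+\frac1{2M}\log\det\chi(\beta G_0).
\]
Let $\mu_\beta$ be the Parisi measure of the SK model. Set $\Delta(\beta)=0$ for $\beta\le1$, and
\[
\Delta(\beta)=\beta\Big(\int q^2\,d\mu_\beta\Big)^{1/2}-(\beta-1)\qquad\text{for }\beta>1.
\]
Lemma 1 below shows that $\Delta$ is continuous, and positive for $\beta>1$. We write $o_P(1)$ for a quantity that tends to zero in probability. The Theorem follows from three estimates.

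\begin{itemize}
\item[{\em i)}] For fixed $a\in(0,1)$, both $\Sigma(a)$ and $\sup_{\beta\le a}\Sigma(\beta)$ converge in probability to $\log a-a^2/2$.
\item[{\em ii)}] For fixed $B$, uniformly in $\beta\in(0,B]$, we have $\Sigma(\beta)\le-\frac12-\frac12\Delta(\beta)^2+o_P(1)$.
\item[{\em iii)}] There is a constant $B$ such that $\int_B^\infty\rho\le e^{-M}$ with probability tending to one.
\end{itemize}

To deduce it, we use two simple facts. First, Hadamard's inequality gives $\det\chi\le1$, so $\int_0^{1/e}\rho\le e^{-M}$. Second, with $\|\cdot\|$ the operator norm,
\begin{equation}\label{Lip}
p(s|\beta'G_0)\le e^{N\|G\||\beta-\beta'|}\,p(s|\beta G_0).
\end{equation}
A variance is a minimum of mean squares, so the same inequality holds between the two matrices $\chi$. Hence $\Sigma(\beta)-\log\beta$ is Lipschitz with constant $N\|G\|/2$.

By {\em i)}, the interval $[a,a+N^{-2}]$ therefore has mass $\exp M(\log a-a^2/2+o_P(1))$. Letting $a\uparrow1$ shows that the total mass is at least $e^{-M(1/2+o_P(1))}$. Estimates {\em ii)} and {\em iii)} give the matching upper bound. Finally, $\log a-a^2/2<-1/2$ at $a=1-\epsilon$, and $\Delta$ is bounded away from zero on $[1+\epsilon,B]$. So the mass outside $[1-\epsilon,1+\epsilon]$ is at most $e^{-M(1/2+c')}$ for some $c'>0$, with probability tending to one. This proves the Theorem, given {\em i)}--{\em iii)}.

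\section{Fisher information of the spin glass}

Let $\mathcal S$ be the space of symmetric $N\times N$ matrices, with inner product $X\cdot Y=\frac12\tr XY$ and norm $|X|$. Then $\sqrt N\,G$ is a standard Gaussian vector in $\mathcal S$. The matrices with zero diagonal form a subspace $\mathcal S_0$, which we identify isometrically with $\mathbb R^M$. The covariance operator of $ss^T\in\mathcal S$ is $\chi\oplus0$. For a square matrix $A$, the operator $A\otimes A:X\mapsto AXA^T$ on $\mathcal S$ has determinant $(\det A)^{N+1}$.

We write $p(s)=p(s|\beta G_0)$ and $C=\avg{ss^T}$, so that $\tr C=N$. The overlap of two independent samples $s^k,s^l$ is $R_{kl}=N^{-1}\sum_is_i^ks_i^l$. The letter $K$ denotes constants independent of $N$. {\em With overwhelming probability} means with failure probability $O(N^{-k})$ for every $k$, uniformly in the stated range of $\beta$. For instance, $\|G\|\le3$ with overwhelming probability.

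\subsection{Known results}

We use three groups of published facts.

First, $\|G\|\to2$, and for $z=a+1/a$ with $a\in(0,1)$ the semicircle law gives
\begin{equation}\label{semi}
\frac1N\log\det(z-G)\to\frac{a^2}2-\log a .
\end{equation}
Both limits hold in probability, and also for $G_0$.

Second, fix $\beta<1$. Theorem 1.3 of El Alaoui and Gaitonde \cite{EG} states that, in Frobenius norm,
\begin{equation}\label{EG}
\E\|(1+\beta^2-\beta G_0)C-I\|_F^2=O(1).
\end{equation}
We also need the overlap moments of \cite{TalBook,Bardina}, recorded as Eqs.~(3.13)--(3.15) in \cite{EG}:
\begin{equation}\label{mom}
N^2\E\avg{R_{12}^4}\to\frac3{(1-\beta^2)^2},\qquad
N^2\E\avg{R_{12}^2R_{13}^2}\to\frac1{(1-\beta^2)^2},\qquad
N^2\E\avg{R_{12}R_{23}R_{34}R_{41}}\to0 .
\end{equation}

Third, the free energy $N^{-1}\log\sum_se^{\beta s^TGs/2}$ converges in probability to the Parisi formula \cite{TalParisi}. The limit is differentiable, with derivative $\frac\beta2(1-\int q^2d\mu_\beta)$ \cite{Panchenko}. Here $\mu_\beta$ is the unique minimizing probability measure on $[0,1]$ \cite{ACunique}, equal to $\delta_0$ for $\beta\le1$. By convexity this derivative is continuous, and the derivatives converge locally uniformly. Thus, uniformly on $[1,B]$,
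\begin{equation}\label{energy}
\frac{\tr GC}{\beta N}=1-\int q^2\,d\mu_\beta+o_P(1).
\end{equation}
Let $\Phi$ solve $\partial_t\Phi=-\frac{\beta^2}2(\Phi_{xx}+\mu_\beta[0,t]\Phi_x^2)$ with $\Phi(1,x)=\log\cosh x$. Let $X_t$ be the diffusion started at $0$ with drift $\beta^2\mu_\beta[0,t]\Phi_x(t,X_t)$ and variance $\beta^2$ per unit time. Then $0$ belongs to the support of $\mu_\beta$ (Theorem 1 of \cite{AC}), and every $q$ in the support satisfies
\begin{equation}\label{cons}
\E\,\Phi_x(q,X_q)^2=q,\qquad\beta^2\,\E\,\Phi_{xx}(q,X_q)^2\le1
\end{equation}
(Theorem 5 of \cite{AC}, Proposition 1.1 of \cite{JT}). The next lemma is a direct consequence.

\head{Lemma 1} {\em The function $\Delta$ is continuous, and $\Delta(\beta)>0$ for $\beta>1$.}

\prf Continuity follows from that of $\int q^2d\mu_\beta$. Put $\gamma(t)=\E\,\Phi_x(t,X_t)^2$. It\^o's formula gives $\gamma'=\beta^2\E\,\Phi_{xx}^2$ and $\frac d{dt}\E\,\Phi_{xx}=-\mu_\beta[0,t]\gamma'(t)$. At $t=1$ we have $\Phi_{xx}=1-\Phi_x^2$. Therefore
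\[
\Phi_{xx}(0,0)=1-\gamma(1)+\int_0^1\mu_\beta[0,t]\gamma'(t)\,dt=1-\int\gamma\,d\mu_\beta=1-\int q\,d\mu_\beta .
\]
By (\ref{cons}) at $q=0$, it follows that $\int q\,d\mu_\beta\ge1-1/\beta>0$. Since $0$ is in the support, $\mu_\beta$ is not a point mass. Hence $(\int q^2d\mu_\beta)^{1/2}>\int q\,d\mu_\beta\ge1-1/\beta$. \done

\subsection{Lower bound in the paramagnetic phase}

\head{Lemma 2} {\em For fixed $\beta\in(0,1)$, we have $M^{-1}\log\det\chi\ge-\beta^2-o_P(1)$.}

\prf The difference $\chi\oplus0-C\otimes C$ is given by the fourth cumulants
\[
\kappa_{ijkl}=\avg{s_is_js_ks_l}-C_{ij}C_{kl}-C_{ik}C_{jl}-C_{il}C_{jk}.
\]
Its squared Hilbert--Schmidt norm is
\[
\frac14\sum_{ijkl}\kappa_{ijkl}^2=\frac{N^4}4\Big(\avg{R_{12}^4}-6\avg{R_{12}^2R_{13}^2}+3\avg{R_{12}^2}^2+6\avg{R_{12}R_{23}R_{34}R_{41}}\Big).
\]
Jensen's inequality gives $\avg{R_{12}^2}^2\le\avg{R_{12}^2R_{13}^2}$, so the expectation is $o(N^2)$ by (\ref{mom}).

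The matrix $C_0=(1+\beta^2-\beta G_0)^{-1}$ is positive and has bounded norm with probability tending to one. By (\ref{EG}), $\|C-C_0\|_F$ is bounded in probability. Hence the Hilbert--Schmidt distance from $\chi\oplus0$ to $C_0\otimes C_0$ is $o_P(N)$. By the Hoffman--Wielandt inequality, their ordered eigenvalues differ by $o_P(M)$ in total. For fixed $\epsilon\in(0,1)$, this and (\ref{semi}) give
\begin{equation}\label{reg}
\log\det(\chi+\epsilon)\ge\log\det(\chi\oplus0+\epsilon)\ge(N+1)\log\det C_0-o_P(M)=-M\beta^2-o_P(M).
\end{equation}

It remains to remove $\epsilon$. The number $1/(\chi^{-1})_{ij,ij}$ is the minimum of $\avg{f^2}$ over the functions $f=f_0+\sum_{k<l}X_{kl}s_ks_l$ with $X_{ij}=1$. Consider the four configurations that agree with $s$ outside $\{i,j\}$. The sum of $s_is_jf$ over them is $4$, so the sum of $f^2$ is at least $4$. With $h=\beta G_0s$, each of them has probability at least $p(s)\exp(-2|h_i|-2|h_j|-4\beta|G_{ij}|)$. Summing over $s$ and using Jensen's inequality,
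\[
\log(\chi^{-1})_{ij,ij}\le a_{ij}:=2\avg{|h_i|+|h_j|}+4\beta|G_{ij}| .
\]
If $\|G_0\|\le3$, then $\sum_ih_i^2\le9N$ for every $s$, and so $\sum_{i<j}a_{ij}^2\le KM$. For any $t\ge1$, Hadamard's inequality gives
\[
\frac1M\log\det(I+\epsilon\chi^{-1})\le\frac1M\sum_{i<j}\log(1+\epsilon e^{a_{ij}})\le\epsilon e^t+\frac{2K}t .
\]
The right side is arbitrarily small if we choose $t$ large and then $\epsilon$ small. Subtracting from (\ref{reg}) proves the lemma. \done

\subsection{Removing the collective modes}

In the spin glass phase $C$ has very large eigenvalues. They dominate its norm but hardly affect a determinant. For a cutoff $L>0$, we damp them by setting
\begin{equation}\label{defP}
P=(I+C/L)^{-1},\qquad x=Ps,\qquad u=|x|^2/N\in[0,1].
\end{equation}
In the order of positive semidefinite matrices, $\avg{xx^T}=PCP=L(P-P^2)\le LI$. The construction is a linear relative of Eldan's decompositions of a measure into pieces of small covariance \cite{Eldan}.

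Let $D_X$ be the derivative with respect to $G$ in the direction $X\in\mathcal S$. Then
\begin{equation}\label{der}
D_X\log p(s)=\beta X\cdot(ss^T-C),\qquad D_XC=\avg{(D_X\log p)\,ss^T},\qquad D_XP=-L^{-1}P(D_XC)P .
\end{equation}
In particular, since $PCP/L\le P$,
\begin{equation}\label{derb}
|D_X\log p(s)|\le\beta N\|X\|,\qquad\pm D_XP\le\beta N\|X\|\,P .
\end{equation}

We need Gaussian integration by parts in a form that survives a union bound over temperatures. The following is a variant of Stein's method for concentration \cite{Stein}. Put $\Lambda=1+\|G\|$. For a vector field $W:\mathcal S\to\mathcal S$, put
\[
\delta W=N^{-1}G\cdot W-N^{-2}\dv W .
\]

\head{Lemma 3} {\em Let $W$ and the real function $Z$ be locally Lipschitz in $G$, with values and derivatives of polynomial growth. Suppose that, for constants $K,c>0$ and almost every $G$,
\[
Z\le\delta W,\qquad|D_WZ|\le KN^{2-c}\Lambda^3(1+Z_+).
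\]
Then $Z\le N^{-c/3}$ with overwhelming probability.}

\prf Integration by parts gives $\E[f\,\delta W]=N^{-2}\E[D_Wf]$. Take $f=Z_+^k$ with $k\ge2$. Then
\[
\E Z_+^{k+1}\le kKN^{-c}\,\E\big[\Lambda^3(Z_+^{k-1}+Z_+^k)\big].
\]
Each moment of $\Lambda$ is bounded uniformly in $N$. By H\"older's inequality, $\zeta=(\E Z_+^{k+1})^{1/(k+1)}$ satisfies $\zeta^2\le K_kN^{-c}(1+\zeta)$. So $\zeta=O(N^{-c/2})$ for every $k$, and Markov's inequality concludes. \done

The next lemma says that the energy of $x$ has the form of the Onsager term of the TAP theory \cite{TAP}, for most configurations and at any fixed temperature.

\head{Lemma 4} {\em Fix $B$, let $0<\beta\le B$, and put $F=N^{-1}x^TGx-\beta u^2$. With overwhelming probability there is $L\in[N^{1/8},N^{1/4}]$ for which $\avg{F^2}\le K/\log N$.}

\prf Constants may depend on $B$. First fix $L$ in this range, and let
\[
w=\frac{x^TCx}{NL}=\frac{s^T(P-P^2)s}N,\qquad W=\avg{F\,xx^T}.
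\]
Note that $s^Tx=N(u+w)\le N$ and $|F|\le K\Lambda$. By the product rule,
\begin{equation}\label{divW}
\dv W=\big\langle F\,D_{xx^T}\log p(s)+D_{xx^T}F+F\dv(xx^T)\big\rangle .
\end{equation}
For the first term,
\[
D_{xx^T}\log p(s)=\tfrac\beta2\big((s^Tx)^2-x^TCx\big)=\tfrac\beta2N^2\big(u^2+O(w)\big).
\]
For the other two, let $\avg{\cdot}'$ average over an independent sample $s'$, with $x'=Ps'$. By (\ref{der}),
\begin{equation}\label{Dx}
D_Xx=-\frac\beta L\big\langle[X\cdot(s's'^T-C)]\,(s'^Tx)\,x'\big\rangle' .
\end{equation}
For $X=xx^T$, the square bracket has mean absolute value at most $x^TCx=NLw$. Also $|s'^Tx|\le N$ and $|x'|\le\sqrt N$. Thus $|D_{xx^T}x|\le\beta N^{5/2}w$. The explicit dependence of $F$ on $G$ contributes $|x|^4/N\le N$ to $D_{xx^T}F$, so
\[
|D_{xx^T}F|\le N+K\Lambda N^2w .
\]
Next, the linear map $X\mapsto(X\cdot Y)Y'$ has trace $Y\cdot Y'$. Hence (\ref{Dx}) gives
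\[
\dv(xx^T)=-\frac\beta L\Big(\avg{(s'^Tx)^2\,s'^Tx'}'-x^TCPCx\Big).
\]
Both terms in parentheses lie between $0$ and $Nx^TCx$. So $|\dv(xx^T)|\le\beta N^2w$.

Since $G\cdot W=\frac12\avg{F\,x^TGx}$, these three estimates and (\ref{divW}) yield
\[
\delta W\ge Z:=\tfrac12\avg{F^2}-K\Lambda\big(\avg w+N^{-1}\big).
\]
By (\ref{derb}), $|D_XZ|\le K\Lambda^2N\|X\|$ for every $X$. Also $\|W\|\le\max_s|F|\,\|PCP\|\le K\Lambda L$. Thus Lemma 3 applies with $c=3/4$. With overwhelming probability,
\[
\avg{F^2}\le K\big(\avg w+N^{-1/4}\big)
\]
for all powers of two $L\in[N^{1/8},N^{1/4}]$ simultaneously.

Finally, if $\nu_1,\dots,\nu_N$ are the eigenvalues of $C$, then
\[
\avg w\le\frac1N\sum_i\nu_i\min(\nu_i/L,L/\nu_i).
\]
The sum of the right side over all powers of two is at most $4$. So one of the admissible values of $L$ has $\avg w\le K/\log N$. \done

We also need to know that the damped modes carry enough weight.

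\head{Lemma 5} {\em Fix $B$ and let $1\le\beta\le B$. With overwhelming probability, for all $L\le N^{1/4}$,
\[
\avg{(1-u)^2}\ge1-\frac{\tr GC}{\beta N}-o(1),
\]
where $o(1)$ depends only on $N$ and $B$.}

\prf For $t>0$, the map $G\mapsto G+tC$ on $\mathcal S$ is the gradient of a strictly convex function. It is injective, with Jacobian $\det(I+t\beta\chi)$. Changing variables in the Gaussian integral gives
\[
\E\Big[\det(I+t\beta\chi)\exp\big(-Nt\,G\cdot C-\tfrac12Nt^2|C|^2\big)\Big]\le1 .
\]
Take $t=N^{-7/4}$, so that $tN^2=N^{1/4}$, and recall that $|C|^2\le N^2/2$. By Markov's inequality, except with probability $e^{-N^{1/8}}$, the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $\chi$ satisfy
\[
\sum_i\log(1+t\beta\lambda_i)\le\frac{tN^2}2\Big(\frac{\tr GC}N+o(1)\Big).
\]
When $\|G\|\le3$ the right side is $O(N^{1/4})$. For $r=\lceil\sqrt N\rceil$ this forces $t\beta\lambda_r=o(1)$. We may then linearize the logarithms with $i>r$, and obtain
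\[
\sum_{i>r}\lambda_i\le\frac{N^2}2\Big(\frac{\tr GC}{\beta N}+o(1)\Big).
\]
Let $\Pi$ be the orthogonal projection of $\mathcal S$ onto the span of $C$ and the first $r$ eigenvectors of $\chi$. Then $\avg{|(I-\Pi)ss^T|^2}\le\sum_{i>r}\lambda_i$. As $|ss^T|^2=N^2/2$,
\begin{equation}\label{low}
\avg{|\Pi\,ss^T|^2}\ge\frac{N^2}2\Big(1-\frac{\tr GC}{\beta N}-o(1)\Big).
\end{equation}

Put $m=s-x$. Since $(I-P)^2\le I-P^2$, we have $|m|^2\le N(1-u)$. For a unit vector $X\in\mathcal S$, the quantity $X\cdot(ss^T-mm^T)=\frac12(s+m)^TXx$ has mean square at most $N\avg{|Xx|^2}\le2NL$. Summing over an orthonormal basis of the range of $\Pi$,
\[
\avg{|\Pi(ss^T-mm^T)|^2}\le2(r+1)NL=o(N^2).
\]
So the left side of (\ref{low}) is at most $\avg{|mm^T|^2}+o(N^2)\le\frac{N^2}2\avg{(1-u)^2}+o(N^2)$. \done

\subsection{Upper bounds at bounded $\beta$}

We now prove {\em i)} and {\em ii)}. By (\ref{Lip}) and the continuity of $\Delta$, we may round $\beta$ up to a grid of mesh at most $N^{-2}$ that contains the right endpoint of the interval. Lemmas 4 and 5 hold on the whole grid with probability tending to one. At each grid point, choose $L$ as in Lemma 4.

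Fix $a\in(0,1)$ and $z=a+1/a>2$. With probability tending to one, $z-G$ is positive definite. Put $A=(z-G)^{1/2}P$ and consider the operator
\[
(A\otimes A)(\chi\oplus I)(A\otimes A)^T
\]
on $\mathcal S$, a space of dimension $M'=N(N+1)/2$. Its determinant is $\det(A^TA)^{N+1}\det\chi$. Its trace is at most $\frac12\avg{|As|^4}+N\|A\|^4$. The inequality between the arithmetic and geometric means of its eigenvalues gives
\[
\frac1{2M'}\log\det\chi\le-\frac1N\log\det(A^TA)+\frac12\log\Big(\frac{\avg{|As|^4}}{N^2}+\frac{2\|A\|^4}N\Big).
\]
Since $\det\chi\le1$, we may replace $M'$ by $M$ on the left. Also $\log\det P\ge-\tr C/L=-o(N)$. Using (\ref{semi}) and $\log t\le t-1$, we get, uniformly on the grid,
\begin{equation}\label{master}
\Sigma(\beta)\le\log a-\frac{a^2}2+\frac{\avg{\omega^2}-1}2+o_P(1),
\end{equation}
where
\[
\omega=\frac{\beta|As|^2}N=zv-v^2-\beta F\ge0,\qquad v=\beta u .
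\]

Suppose first that $\beta\le a$. Then $v\le a<z/2$, so $zv-v^2\le za-a^2=1$. Thus $0\le\omega\le1+\beta|F|$, and Lemma 4 gives $\avg{\omega^2}\le1+o(1)$. This is the upper bound in {\em i)}. Lemma 2 is the lower bound.

For general $\beta\le B$, write
\[
\omega=1-(1-v)^2+\zeta,\qquad\zeta=(z-2)v-\beta F .
\]
By Lemma 4, $\avg{\zeta^2}^{1/2}\le\eta:=(z-2)B+o(1)$. From $0\le\omega\le1+|\zeta|$ we get $\omega^2\le\omega+|\zeta|+\zeta^2$. Therefore
\[
\avg{\omega^2}\le1-\avg{(1-v)^2}+2\eta+\eta^2 .
\]
For $\beta\ge1$, the triangle inequality, Lemma 5 and (\ref{energy}) give
\[
\avg{(1-v)^2}^{1/2}\ge\beta\avg{(1-u)^2}^{1/2}-(\beta-1)\ge\Delta(\beta)-o_P(1).
\]
For $\beta<1$ the left side is trivially at least $\Delta(\beta)=0$. Insert these bounds into (\ref{master}), let $N\to\infty$, and then let $a\uparrow1$. This proves {\em ii)}.

\subsection{The tail of the ray}

Estimate {\em iii)} needs a separate argument, because the factor $\beta^{M-1}$ is unbounded. Up to $\beta=N^{0.8}$, we show that the spins stay close to a subspace of dimension $o(N)$, and that all models with this property together have little Fisher volume. Beyond that value, most pairs of spins are frozen.

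For a subspace $U\subset\mathbb R^N$, let $d_U(s)=\operatorname{dist}(s,U)^2/N$. In this subsection $r=\lfloor9N^{0.9}\rfloor$.

\head{Lemma 6} {\em With overwhelming probability, for every $\beta\in[1,N^{0.8}]$ there is a subspace $U$ of dimension $r$ with $\avg{d_U^2}\le100/\beta^2$.}

\prf Fix $\beta$ and use (\ref{defP}) with $L=N^{0.1}/\beta$. Put
\[
y=s^TPs/N,\qquad Y=\beta^2\avg{y^2},\qquad V=CP=L(I-P).
\]
Then $0\le V\le LI$ and $\tr V=N\avg y$. By (\ref{der}), $D_XV=\beta\avg{[X\cdot(ss^T-C)]\,xx^T}$. Hence
\[
\dv V=\tfrac\beta2\big(N^2\avg{y^2}-\tr V^2\big).
\]
For $W=-2\beta V$, it follows that
\[
\delta W\ge Y-\Big(\|G\|+\frac{\beta L}N\Big)\beta\avg y\ge Y-\Lambda\sqrt Y\ge Z:=\tfrac12(Y-\Lambda^2).
\]
We have $\|W\|\le2N^{0.1}$, so (\ref{derb}) gives $|D_WY|\le3\beta N\|W\|Y\le6N^{1.9}Y$. Since $Y\le2Z_++\Lambda^2$, Lemma 3 applies with $c=0.1$. Thus $Y\le17$ with overwhelming probability.

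Let $U$ be spanned by the eigenvectors of $C$ with eigenvalue above $L$. Then $\dim U\le2\tr V/L\le9N^{0.9}$. Also $d_U\le2y$, so $\avg{d_U^2}\le68/\beta^2$. Enlarging $U$ only decreases $d_U$. A grid of mesh $N^{-2}$ and (\ref{Lip}) extend the bound to all $\beta$, with $100$ in place of $68$. \done

Let $\mathcal A_b$ be the closed set of all $J\in\mathbb R^M$ such that $|J|\le2b\sqrt N$ and $\avg{d_U^2}_J\le100/b^2$ for some $U$ of dimension $r$.

\head{Lemma 7} {\em There is $B\ge1$ such that, for large $N$ and all $b\in[B,N]$, we have $\tau(\mathcal A_b)\le e^{-2M}N^{-M/2}$.}

\prf Here $K$ denotes absolute constants. The projections onto subspaces of dimension $r$ have a $1/N$-net in operator norm with at most $(KN)^{Nr}=e^{o(M)}$ elements. Passing to the net changes $d_U$ by at most $1/N\le1/b$. So for $J\in\mathcal A_b$, the off-diagonal part of $C$ lies in one of $e^{o(M)}$ convex sets $\mathcal K_U$. Here $\mathcal K_U\subset\mathcal S_0$ consists of the pair correlations of all distributions on $\{-1,1\}^N$ under which $d_U^2$ has mean at most $121/b^2$.

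Fix $U$ with $\mathcal K_U$ non-empty. The space $\mathcal V=\{X\in\mathcal S_0:XU=0\}$ has dimension $n\ge M-Nr$. Let $\Xi$ be a standard Gaussian vector in $\mathcal V$. The quantity $\Xi\cdot ss^T$ involves only the component of $s$ orthogonal to $U$. It therefore equals $Nd_U(s)\xi_s$, where $\xi_s$ is a centered Gaussian of variance at most one.

Fix $\alpha\in(0,1/4)$ and let $Q=\{s:d_U(s)\le\alpha\}$. The ball of radius $\sqrt N$ in $U$ has a $\sqrt{\alpha N}$-net with at most $(3/\sqrt\alpha)^r=e^{o(N)}$ points. Each $s\in Q$ is within distance $\sqrt{2\alpha N}$ of one of these points, so it differs from the sign vector of that point in at most $2\alpha N$ places. Thus $\log|Q|\le N(H(2\alpha)+o(1))$, where $H$ is the binary entropy.

Outside $Q$ we have $d_U\le d_U^2/\alpha$. The standard bound on Gaussian maxima now gives
\[
\E\sup_{X\in\mathcal K_U}\Xi\cdot X\le\frac{11N}b\,\E\max_{s\in Q}|\xi_s|+\frac{121N}{\alpha b^2}\,\E\max_s|\xi_s|\le\frac{K\eta N^{3/2}}b,\qquad\eta=\sqrt{H(2\alpha)}+\frac1{\alpha B}.
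\]
Urysohn's inequality \cite{Pisier} states that a convex set in $\mathbb R^n$ for which this expected supremum is $\ell$ has volume at most $(K\ell/n)^n$. Apply it to the projection of $\mathcal K_U$ onto $\mathcal V$. The fibers of the projection have volume at most $(2N)^{M-n}$, and $(M-n)\log(bN)=o(M)$. Hence
\[
\vol(\mathcal K_U)\le\Big(\frac{K\eta}{b\sqrt N}\Big)^Me^{o(M)} .
\]
On the other hand, $\mathcal A_b$ lies in a ball of volume at most $(Kb/\sqrt N)^M$. By (\ref{CS}), $\tau(\mathcal A_b)^2\le(K\eta/N)^M$ for large $N$. Choose $\alpha$ small and then $B$ large, so that $K\eta\le e^{-4}$. \done

We convert this to a statement about one ray. If $\Omega$ is the area of the unit sphere of $\mathbb R^M$, polar coordinates give
\[
\tau(\mathcal A_b)=\Omega\,\E\big[\,|G_0|^M I_b\big],\qquad I_b=\int_{\{\beta:\,\beta G_0\in\mathcal A_b\}}\rho(\beta)\,d\beta .
\]
The event $\frac12\sqrt{M/N}\le|G_0|\le\sqrt N$ has probability tending to one. On it, $\Omega|G_0|^M\ge N^{-M/2}$, because $\Omega\ge(2/\sqrt M)^M$. By Lemma 7, the expectation of $I_b$ on this event is at most $e^{-2M}$. If the conclusion of Lemma 6 also holds, then $\beta G_0\in\mathcal A_b$ for all $\beta\in[b,2b]$ with $\beta\le N^{0.8}$. Sum over the $O(\log N)$ values $b=B,2B,4B,\dots$ below $N^{0.8}$. Markov's inequality shows that, with probability tending to one,
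\begin{equation}\label{mid}
\int_B^{N^{0.8}}\rho\le\tfrac12e^{-M}.
\end{equation}

\head{Lemma 8} {\em With probability tending to one, $\rho(\beta)\le\beta^{-M-1}$ for all $\beta\ge N^{0.8}$.}

\prf We first bound the entropy $S$ of the model at $\beta_0=N^{0.8}/2$. Integration by parts gives $\E\tr GC=\beta_0N\,\E\avg{1-R_{12}^2}$, and the left side is at most $3N$. So $k=N(1-|R_{12}|)/2$ satisfies $\E\avg k\le3N^{0.2}$. For fixed $s^2$, we have $\sum_{s^1}N^{-k}\le2(1+1/N)^N\le2e$. Gibbs' inequality then gives $S\le\avg k\log N+\log2e$. Hence $S\le N^{0.21}$ with probability tending to one.

Let $s^*$ maximize $\frac12s^TGs$, and let $\mathcal E(s)\ge0$ be the amount by which $s$ falls short of the maximum. The largest probability of a distribution is at least $e^{-S}$, so
\begin{equation}\label{exc}
\sum_se^{-\beta_0\mathcal E(s)}\le e^{N^{0.21}} .
\end{equation}

Next we argue as in the isolation lemma \cite{MVV}. For $i<j$, consider the maxima of $\frac12s^TGs$ over $s_is_j=1$ and over $s_is_j=-1$. Their difference is $2G_{ij}$ plus a variable independent of $G_{ij}$. With $\theta=N^{-0.55}$, it lies in $[-\theta,\theta]$ with probability at most $\theta\sqrt N=o(1)$. So, with probability tending to one, at least half of the pairs have the property that $s_is_j\ne s_i^*s_j^*$ implies $\mathcal E(s)>\theta$.

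Let $\beta\ge2\beta_0$, so that $\beta\theta\ge\beta^{5/16}\ge N^{1/4}$. For each such pair, (\ref{exc}) gives, for large $N$,
\[
\chi_{ij,ij}\le4\sum_{s:\,\mathcal E(s)>\theta}e^{-\beta\mathcal E(s)}\le4e^{-\beta\theta/2+N^{0.21}}\le e^{-\beta\theta/3}.
\]
The other diagonal entries are at most one. By Hadamard's inequality, $\sqrt{\det\chi}\le e^{-M\beta\theta/12}\le\beta^{-2M}$. \done

Lemma 8 and (\ref{mid}) prove {\em iii)}, which completes the proof of the Theorem.

\section{Discussion}

The Theorem describes a way to draw an Ising model that involves no adjustable scale. One leaves the uniform distribution in an isotropic direction, and gives equal weight to the distinguishable models in a thin cone around it. The outcome is $(1+o_P(1))G_0$. Under a fictitious inverse temperature, its limiting free energy is that of the SK model, with the transition exactly at $1$. For this ensemble, the accumulation proposed in \cite{MM} is complete.

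The mechanism is not a large value of $\det\chi$, which is greatest at infinite temperature. It is a balance between the widening of the cone and the decay of the determinant. In the paramagnetic phase, {\em i)} and (\ref{semi}) show that $\Sigma(\beta)$ has the same limit as $-N^{-1}\log\det(\beta+1/\beta-G)$. This increases until $\beta+1/\beta$ reaches the edge of the spectrum of $G$, which is also the condition for the transition. Equivalently, its slope is $(1-2c_V)/\beta$, where $c_V=\beta^2/2$ is the specific heat per spin. The number of models stops growing when $c_V$ reaches the equipartition value $1/2$. Beyond the transition, Lemma 4 shows that the exponent cannot rise any further. The spread of the Parisi measure, through $\Delta>0$, makes it strictly smaller.

Two restrictions should be kept in mind. The direction is uniform, and is not weighted by the volume of its cone. That weight could favor very rare directions, so the Theorem makes no claim about a model drawn from the unconditioned Fisher volume. Nor does it imply that couplings inferred from a given experiment point in a typical direction.

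We have not determined the width of the window around $\beta=1$, or the exact behavior of $\Sigma$ in the spin glass phase. It would also be interesting to know which structured ensembles of directions, closer to those met in data, lead the volume to select the critical temperature.

\end{document}
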